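# How General Can Graph Random Features Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph random features (GRFs) are sparse random vectors whose dot products give unbiased estimates of a function $\alpha(\mathbf W)$ of the normalised adjacency matrix. Known constructions expand $\alpha$ in a power series. We ask which functions have such features *by any construction*, with sparsity and second moments bounded independently of the size of the graph. On weighted graphs of maximum degree $\Delta\ge3$, the answer is set by the ellipse with semi-axes $1$ and $1-2/\Delta$. Holomorphy of $\alpha$ inside the ellipse is necessary, and holomorphy on a neighbourhood of it is sufficient. For unbounded degree the ellipse is the unit disc, so power series already cover every possible kernel, up to boundary behaviour. For bounded degree they do not, and we give local algorithms for kernels whose power series diverge. For example, on graphs of maximum degree three, the kernel $(\mathbf I+\sigma\mathbf L^3)^{-1}$ has a divergent power series for $\sigma>1$, has GRFs for $\sigma<343$, and has none for $\sigma>343$.

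## 1 Introduction and related work

*Random features* replace a kernel matrix by dot products of vectors that are cheap to sample (Rahimi and Recht, 2007). For kernels on the nodes of a graph, which are usually functions of its Laplacian (Smola and Kondor, 2003), Choromanski (2023) obtained such vectors from random walks. These *graph random features* (GRFs) are sparse, and different nodes sample them independently.

Reid et al. (2024) introduced *general* GRFs (g-GRFs), in which a modulation function reweights each walk according to its length. This extends the method from regularised Laplacian kernels to power series $\sum_k\alpha_k\mathbf W^k$, with $\mathbf W$ shrunk if necessary to make the series converge. Other work lowers the variance by coupling the walkers that leave a node (Reid et al., 2023), or by stitching walks and changing their termination law (Choromanski et al., 2026). All these methods start from a convergent power series. Random wavelet features (de Bassompierre et al., 2026) treat other spectral filters, but they are dense and are built from random signals shared by the whole graph.

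Shrinking $\mathbf W$ changes the kernel, however, and many standard filters have divergent power series. Is the obstacle the series, or do these kernels have no GRFs at all? We show that both happen, and that an explicit ellipse separates the two cases. Our impossibility result places no limit on computation or on access to the graph. It therefore differs from query lower bounds for matrix functions and diffusions (Montanaro and Shao, 2024; Yang et al., 2026).

The ellipse is the classical $\ell^1$ spectrum of the regular tree (Figà-Talamanca and Nebbia, 1991). Our main technical result is that it controls *every* weighted graph with the same degree bound. Combining polynomial approximation with a count of neighbours, in the manner of Benzi and Golub (1999), gives an ellipse that is too large by the factor $\Delta/(2\sqrt{\Delta-1})$. The $p$-independence of the $\ell^p$ spectrum (Bauer et al., 2013) assumes subexponential growth.

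A related ellipse bounds the spectra of irreversible Markov generators. It was conjectured by Uhl and Seifert (2019) and proved by Kolchinsky et al. (2026). Xu and Meng (2026) sharpen it for single cycles, using a Herglotz function built from the per-step Floquet factor. Our proof ends with the same device, which we do not claim as new. We reach it through an entropy argument that combines the exponentially many paths of a tree into one analytic function.

In **Sec. 2** we define the problem and state the characterisation. In **Sec. 2.1** we give the bound on matrix functions and the algorithm that follows from it. In **Sec. 3** we compute exact thresholds and cost exponents for particular kernels. All proofs are in **App. A**.

## 2 Which kernels admit graph random features?

Consider an undirected graph on $N$ nodes, with positive edge weights $w_{ij}$ and no loops or isolated nodes. Put $d_i=\sum_jw_{ij}$, $\mathbf W=[w_{ij}/\sqrt{d_id_j}]$ and $\mathbf L=\mathbf I-\mathbf W$. For $3\le\Delta\le\infty$, let $\mathcal G_\Delta$ be the class of finite such graphs in which every node has at most $\Delta$ neighbours. Any continuous $\alpha:[-1,1]\to\mathbb R$ defines a matrix $\mathbf K=\alpha(\mathbf W)$.

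*Random features* for $\mathbf K$ are random vectors $\phi_1(i),\phi_2(i)$, of any finite dimension, such that for all nodes $i,j$,

$$\phi_1(i)\text{ and }\phi_2(j)\text{ are independent},\qquad \mathbb E\big[\phi_1(i)^\top\phi_2(j)\big]=\mathbf K_{ij}.\tag{1}$$

Their laws may depend on the entire graph, and their coordinates need not correspond to nodes. For $q=1,2$, define the mean sparsity and mean second moment

$$s_q=\frac1N\sum_i\mathbb E\,|\operatorname{supp}\phi_q(i)|,\qquad v_q=\frac1N\sum_i\mathbb E\|\phi_q(i)\|_2^2 .$$

Sparsity can be traded against variance, so we measure the *cost* of $\alpha$ by

$$\gamma_\Delta(\alpha)=\sup_{\text{graphs in }\mathcal G_\Delta}\ \inf_{\phi_1,\phi_2}\ \sqrt{s_1v_1s_2v_2}.$$

We say that $\alpha$ *admits GRFs* on $\mathcal G_\Delta$ if $\gamma_\Delta(\alpha)<\infty$.

Put $c=1/(\Delta-1)$ and $\kappa=1-2/\Delta=(1-c)/(1+c)$. For $r>\sqrt c$, let $E_\Delta(r)\subset\mathbb C$ be the closed filled ellipse centred at $0$ whose real and imaginary semi-axes are

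$$\frac{r+c/r}{1+c}\qquad\text{and}\qquad\frac{r-c/r}{1+c}.$$

The ellipse $E_\Delta:=E_\Delta(1)$ has semi-axes $1$ and $\kappa$, and $E_\infty$ is the unit disc. Our main result is proved in Apps. A.3 and A.4.

**Theorem 2.1 (Characterisation of the kernels that admit GRFs).** *Let $3\le\Delta\le\infty$ and $\sqrt c<r<1<R$.*

*(i) If $\alpha$ admits GRFs on $\mathcal G_\Delta$, then it extends holomorphically from $(-1,1)$ to the interior of $E_\Delta$, and*
$$\gamma_\Delta(\alpha)\ge\frac{(1-r)^4}{9}\max_{E_\Delta(r)}|\alpha|.$$
*This remains true if $\mathcal G_\Delta$ is restricted to unweighted graphs.*

*(ii) If $\alpha$ extends holomorphically to a neighbourhood of $E_\Delta(R)$, then*
$$\gamma_\Delta(\alpha)\le C_{\Delta,R}\max_{E_\Delta(R)}|\alpha|.$$
*One can take $\phi_2(j)=\mathbf e_j$ and sample $\phi_1(i)$ by exploring the graph from $i$, in expected time $O_{\Delta,R}(1)$.*

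Running times count arithmetic operations and local graph queries, with the graph-independent coefficients of $\alpha$ precomputed. For $\Delta=\infty$, a query may draw a neighbour with probability proportional to its edge weight. The features in (ii) are then g-GRFs with this sampling rule. So g-GRFs are essentially complete on graphs of unbounded degree: if the Taylor series of $\alpha$ has radius of convergence below one, no other construction succeeds either.

**A single ensemble:** Practitioners often take $\phi_1=\phi_2$, so that Eq. 1 holds only for $i\ne j$. If $s_q$ and $v_q$ are bounded, holomorphy inside $E_\Delta$ is still necessary (App. A.4).

### 2.1 Beyond the disc: polynomial strides and polynomial modulation

Let $|\mathbf M|$ denote the entrywise absolute value of $\mathbf M$, and let $\|\mathbf M\|_*$ be the spectral norm of $|\mathbf M|$. This norm controls the mass that a sampler must carry when it cannot exploit cancellation. We prove the following in App. A.2.

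**Theorem 2.2 (The regular tree is the worst case).** *Let $3\le\Delta<\infty$ and $R>1$. For every graph in $\mathcal G_\Delta$ and every $h$ holomorphic near $E_\Delta(R)$,*
$$\|h(\mathbf W)\|_*\le A_{\Delta,R}\max_{E_\Delta(R)}|h|.$$
*On unweighted graphs, the same bound holds for every row sum of $|h(\mathbf W)|$.*

To turn this into an algorithm, define

$$p_0=1,\qquad p_1=z,\qquad p_{n+1}=(1+c)z\,p_n-c\,p_{n-1}.\tag{2}$$

On an unweighted $\Delta$-regular graph, $p_n(\mathbf W)$ is the $n$-step transition matrix of the non-backtracking walk (Alon et al., 2007). On other graphs it can have negative entries, but Theorem 2.2 shows that $\|p_n(\mathbf W)\|_*$ still grows subexponentially. Outside $E_\Delta$, the polynomials grow exponentially.

For a large enough *stride* $b$, depending only on $\Delta$ and $R$, some constant multiple $Q$ of $p_b$ therefore satisfies

$$\|Q(\mathbf W)\|_*\le1\ \text{ on }\mathcal G_\Delta,\qquad |Q|\ge4\ \text{ on }\partial E_\Delta(R).\tag{3}$$

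Put $\mathbf H=Q(\mathbf W)$. On unweighted graphs, the row sums of $|\mathbf H|$ are also at most one. Expanding $\alpha$ in powers of $Q$, which is a Jacobi series (Walsh, 1935), gives

$$\alpha(\mathbf W)=\sum_{k\ge0}f_k(\mathbf W)\mathbf H^k,\qquad f_k(z)=\frac1{2\pi\mathrm i}\oint_{\partial E_\Delta(R)}\frac{Q(\xi)-Q(z)}{\xi-z}\,\frac{\alpha(\xi)\,d\xi}{Q(\xi)^{k+1}}.\tag{4}$$

Each $f_k$ is a polynomial of degree less than $b$. We can thus run a g-GRF on the signed graph $\mathbf H$, with a modulation function whose values are polynomials.

**Algorithm 1.** Sampling $\phi_1(i)$ on an unweighted graph in $\mathcal G_\Delta$

1. Set $\phi\leftarrow\mathbf 0$, $\mathtt{load}\leftarrow1$, $u\leftarrow i$ and $k\leftarrow0$.
2. Add $\mathtt{load}\cdot f_k(\mathbf W)\mathbf e_u$ to $\phi$.
3. Compute $\mathbf H\mathbf e_u$ by the recurrence in Eq. 2.
4. Select each node $v$ with probability $|\mathbf H_{uv}|/2$. With the remaining probability, return $\phi$.
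5. Set $\mathtt{load}\leftarrow2\operatorname{sign}(\mathbf H_{uv})\cdot\mathtt{load}$, $u\leftarrow v$ and $k\leftarrow k+1$. Go to step 2.

On weighted graphs, the row sums of $|\mathbf H|$ are controlled only on average. App. A.3 handles this by replacing the walk with a pruned power iteration.

**Computational cost:** Algorithm 1 makes at most two deposits in expectation, each within a ball of radius $b$. For either sampler, averaging $m$ copies takes expected time $O(mN)$ and gives $\mathbb E\|\widehat{\mathbf K}-\mathbf K\|_F^2\le v_1N/m=O(N/m)$.

## 3 Examples

### 3.1 Sharp thresholds for spectral filters

For a meromorphic filter, Theorem 2.1 reduces the question to locating poles. Table 1 lists three positive definite kernels. Their relevant poles are, respectively, $\pm\mathrm i/\sigma$, $\pm\mathrm i\pi/\sigma$ and $1-\sigma^{-1/3}e^{\pm\mathrm i\pi/3}$. Substituting these into $(\operatorname{Re}z)^2+(\operatorname{Im}z)^2/\kappa^2=1$ gives the critical values.

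| Name | Form | $\sigma_c$ | $\Delta=3$ | $\Delta=4$ | $\Delta=\infty$ |
|---|---|---|---|---|---|
| Band-pass | $(\mathbf I+\sigma^2\mathbf W^2)^{-1}$ | $1/\kappa$ | $3$ | $2$ | $1$ |
| Sigmoid low-pass | $(\mathbf I+e^{-\sigma\mathbf W})^{-1}$ | $\pi/\kappa$ | $3\pi$ | $2\pi$ | $\pi$ |
| Third-order regulariser | $(\mathbf I+\sigma\mathbf L^3)^{-1}$ | $(1+3\kappa^{-2})^3/64$ | $343$ | $2197/64$ | $1$ |

*Table 1: GRFs exist on $\mathcal G_\Delta$ for $0<\sigma<\sigma_c$ and do not exist for $\sigma>\sigma_c$. Above the value in the last column, the power series in $\mathbf W$ diverges on every graph, because $1$ is an eigenvalue of $\mathbf W$.*

A nonzero filter that vanishes on an interval, such as a band-limited wavelet, is not analytic. It has no GRFs even on $\mathcal G_3$.

### 3.2 Differential equations on graphs

Reid et al. (2024) use g-GRFs to solve linear differential equations on graphs. The propagators are entire functions, so they always admit GRFs, but the cost can grow with the time $t$. Letting $t\to\infty$ and then $r,R\to1$ in Theorem 2.1 gives the exact exponent. For any real polynomial $g$,

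$$\lim_{t\to\infty}\frac1t\log\gamma_\Delta(e^{tg})=\max_{E_\Delta}\operatorname{Re}g.$$

For the heat kernel $e^{-t\mathbf L}$ the exponent is zero. For $e^{-t\mathbf L^2}$ it is $\kappa^4/(1+\kappa^2)$, which equals $1/2$ for unbounded degree and $1/90$ for $\Delta=3$. The same argument gives the exponent $1-2/\Delta$ for $\cos(t\mathbf W)$. All three matrices have spectral norm at most one.

## 4 Conclusion

We have determined, up to behaviour on the boundary of an ellipse, which kernels have sparse, independent and unbiased random features on all graphs of a given maximum degree. Power series suffice for unbounded degree. For bounded degree, polynomial strides reach strictly more kernels and meet the lower bound.

Three limitations remain. We do not classify functions that are holomorphic inside $E_\Delta$ but singular on its boundary. The constant in Theorem 2.2, and hence the stride, comes from a compactness argument and is not explicit. Finally, the impossibility result uses the independence in Eq. 1, so it does not cover features that share randomness across nodes.

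## 5 Reproducibility

This work is theoretical and reports no experiments. The appendices contain all proofs and state the external results that they use.

## A Appendices

### A.1 Growth of the polynomials $p_n$

Let $\Delta<\infty$. Write $z=(\zeta+c/\zeta)/(1+c)$ with $|\zeta|\ge\sqrt c$, so that $z\in E_\Delta(r)$ exactly when $|\zeta|\le r$. Put $u_n=\sum_{k=0}^n\zeta^{n-k}(c/\zeta)^k$ and $u_{-1}=0$. The $u_n$ satisfy the recurrence in Eq. 2. Checking $n=1,2$ gives

$$p_n(z)=\frac{u_n-c^2u_{n-2}}{1+c}\qquad(n\ge1).$$

It follows that

$$|p_n(z)|\le(n+1)|\zeta|^n,\qquad \zeta^{-n}p_n(z)\longrightarrow\frac{\zeta^2-c^2}{(1+c)(\zeta^2-c)}\ne0,\tag{5}$$

where the limit holds uniformly on each circle $|\zeta|=R>1$.

### A.2 Proof of Theorem 2.2 (The regular tree is the worst case)

Write $\Omega=\mathbb C\setminus[-1,1]$. We begin with a fact about Herglotz functions.

**Lemma A.1.** *Let $F$ be holomorphic on $\Omega$, with $\operatorname{Im}F\ge0$ on the upper half-plane. Suppose that $F(x)\ge1$ and $F(-x)\le-1$ for all $x>1$. Then each $z\in\Omega$ lies in the convex hull of $\{F(z),1,-1\}$.*

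*Proof.* Since $F$ is real on $\Omega\cap\mathbb R$, the Nevanlinna representation expresses it as a real affine function minus $\int(z-y)^{-1}d\nu(y)$, where $\nu$ is a finite positive measure on $[-1,1]$. The hypotheses and monotone convergence give $\int(1-y^2)^{-1}d\nu<\infty$. Using

$$-\frac1{z-y}=\frac1{1-y^2}\left(\frac{z^2-1}{z-y}-(z+y)\right),$$

we obtain real numbers $a_\pm$ such that

$$F(z)=z+a_+(z+1)+a_-(z-1)+\int\frac{z^2-1}{z-y}\,\frac{d\nu(y)}{1-y^2}.$$

By dominated convergence, the integral tends to zero as $z\downarrow1$ and as $z\uparrow-1$. Hence $a_\pm\ge0$. Moreover,

$$\frac{z^2-1}{z-y}=\frac{(1+y)|z-1|^2}{2|z-y|^2}\,(z+1)+\frac{(1-y)|z+1|^2}{2|z-y|^2}\,(z-1).$$

So $F(z)=z+a(z+1)+a'(z-1)$ for some $a,a'\ge0$ depending on $z$. Thus $z=(F(z)-a+a')/(1+a+a')$, which is the required convex combination. ∎

**The universal cover.** Let $\mathbf T$ be the lift of $\mathbf W$ to the universal cover rooted at $i$. The vertices of this tree are the non-backtracking walks $\omega=(\omega_0,\dots,\omega_n)$ with $\omega_0=i$. The lift of $(\sqrt{d_j})_j$ is a positive function fixed by $\mathbf T$, so the Schur test gives $\|\mathbf T\|\le1$. For $z\in\Omega$, let $G_\omega(z)$ be the entry of $(z-\mathbf T)^{-1}$ between the root and $\omega$. We use three standard facts.

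(a) Re-rooting the tree shows that reversing $\omega$ does not change $G_\omega$. The resolvent bound gives
$$\sum_{\omega:\,\omega_0=i}|G_\omega(z)|^2\le\operatorname{dist}(z,[-1,1])^{-2}.$$

(b) For $|z|>1$, the Neumann series and unique lifting of walks give
$$\sum_{\omega:i\to j}G_\omega(z)=[(z-\mathbf W)^{-1}]_{ij},\qquad\sum_{\omega:i\to j}|G_\omega(z)|\le[(|z|-\mathbf W)^{-1}]_{ij}.$$

(c) We have $G_\omega=W_\omega\prod_{k=0}^ng_{\omega,k}$. Here $W_\omega>0$ is the product of the entries of $\mathbf W$ along $\omega$. Each $g_{\omega,k}$ has the form $\int(z-y)^{-1}d\nu(y)$ for a probability measure $\nu$ on $[-1,1]$.

To see (c), let $v$ be a child of $u$, and let $\mathbf T_v$ be the compression of $\mathbf T$ to the subtree rooted at $v$. On that subtree, the resolvent equation reads $(z-\mathbf T_v)G=\mathbf T_{uv}G_u\mathbf e_v$. Hence $G_v=\mathbf T_{uv}G_u[(z-\mathbf T_v)^{-1}]_{vv}$, and (c) follows by induction and the spectral theorem.

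Call weights $(m_\omega)$ *admissible* in either of two cases:

- $m_\omega=\mathbf x_{\omega_0}\mathbf y_{\omega_n}$ for nonnegative Euclidean unit vectors $\mathbf x,\mathbf y$;
- the graph is unweighted and $m_\omega=\mathbb I(\omega_0=i)$ for a fixed node $i$.

Put $S_{n,q}(z)=\sum_{\operatorname{len}(\omega)=n}m_\omega|G_\omega(z)|^q$. For $z\in\Omega$ and $x>1$,

$$S_{n,0}\le2(\Delta-1)^n,\qquad S_{n,2}(z)\le\operatorname{dist}(z,[-1,1])^{-2},\qquad S_{n,1}(\pm x)\le\frac{\sqrt\Delta}{x-1}.\tag{6}$$

The first two bounds follow from counting walks and from (a), using $\mathbf x_i\mathbf y_j\le(\mathbf x_i^2+\mathbf y_j^2)/2$. The third follows from (b). In the first case we use $\|\mathbf W\|\le1$. In the second we use $(\mathbf W^k)_{ij}=\sqrt{d_i/d_j}\,(\mathbf P^k)_{ij}$, where $\mathbf P=[w_{ij}/d_i]$ is stochastic.

**Lemma A.2.** *Let $R>1$ and let $\Gamma\subset\mathbb C\setminus E_\Delta(R)$ be compact. There is $n_0=n_0(\Delta,R,\Gamma)$ such that $S_{n,1}(z)\le R^{-n}$ for all $n\ge n_0$, all $z\in\Gamma$, all graphs in $\mathcal G_\Delta$ and all admissible weights.*

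*Proof.* Suppose not. Along a sequence $n\to\infty$, there are then graphs, admissible weights and points $z_n\to z_*\in\Gamma$ with $S_{n,1}(z_n)>R^{-n}$. On the walks of length $n$ with $m_\omega>0$, define

$$\pi_\omega=\frac{m_\omega|G_\omega(z_n)|}{S_{n,1}(z_n)},\qquad t_n=\frac1{2(n+1)}\sum_\omega\pi_\omega\log\frac{m_\omega}{\pi_\omega}.$$

*Averaging the walks.* Each function $zg_{\omega,k}(z)$ is holomorphic and zero-free on the simply connected domain $\Omega\cup\{\infty\}$, and equals $1$ at infinity. Let $\eta_{\omega,k}$ be its logarithm vanishing at infinity. Define

$$\theta_n(z)=\frac1z\exp\left(t_n+\frac1{n+1}\sum_\omega\pi_\omega\Big(\log W_\omega+\sum_{k=0}^n\eta_{\omega,k}(z)\Big)\right).$$

This function is holomorphic and zero-free on $\Omega$. It is positive on $(1,\infty)$ and negative on $(-\infty,-1)$. On the upper half-plane, its argument is an average of the numbers $\arg g_{\omega,k}\in(-\pi,0)$, so $\operatorname{Im}\theta_n<0$ there.

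By (c) and Jensen's inequality, for $q=0,1,2$,

$$(2-q)t_n+q\log|\theta_n(z)|=\frac1{n+1}\sum_\omega\pi_\omega\log\frac{m_\omega|G_\omega(z)|^q}{\pi_\omega}\le\frac{\log S_{n,q}(z)}{n+1}.\tag{7}$$

Equality holds for $q=1$ and $z=z_n$. Therefore

$$t_n+\log|\theta_n(z_n)|\ge-\log R.\tag{8}$$

*Passing to the limit.* We insert Eq. 6 into Eq. 7. The case $q=2$ gives $|\theta_n(z)|\le\operatorname{dist}(z,[-1,1])^{-1/(n+1)}$. With Eq. 8, this bounds $t_n$ from below. The case $q=0$ gives $\limsup t_n\le\frac12\log(\Delta-1)$.

By Montel's theorem, we may pass to a subsequence on which $t_n\to t_\infty$ and $\theta_n\to\theta$ locally uniformly on $\Omega$, with $|\theta|\le1$. Put $t=\max(t_\infty,0)$ and $\delta=\log R$. The case $q=1$, Eq. 8 and the bound $|\theta|\le1$ now give

$$|\theta(\pm x)|\le e^{-t}\quad(x>1),\qquad|\theta(z_*)|\ge e^{-t-\delta}.$$

We also have $\tanh t\le\tanh\big(\frac12\log(\Delta-1)\big)=\kappa$. Since $\theta(z_*)\neq0$, Hurwitz's theorem shows that $\theta$ has no zeros.

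*Applying Lemma A.1.* Set
$$F=\frac{\theta+\theta^{-1}}{2\cosh t}.$$
On the upper half-plane, $\operatorname{Im}(\theta+\theta^{-1})=(1-|\theta|^{-2})\operatorname{Im}\theta\ge0$. Also $F(x)\ge1$ and $F(-x)\le-1$ for $x>1$. So Lemma A.1 applies to $F$.

Write $|\theta(z_*)|=e^{-u}$, where $0\le u\le t+\delta$. Then $F(z_*)$ lies on the ellipse with semi-axes

$$\frac{\cosh u}{\cosh t}\le\cosh\delta+\kappa\sinh\delta,\qquad\frac{\sinh u}{\cosh t}\le\sinh\delta+\kappa\cosh\delta.$$

The right-hand sides are exactly the semi-axes of $E_\Delta(R)$. The convex set $E_\Delta(R)$ therefore contains $F(z_*)$ and $\pm1$. By Lemma A.1 it contains $z_*$, contradicting $z_*\in\Gamma$. ∎

**Completing the proof.** Every compact subset of $\mathbb C\setminus E_\Delta$ avoids $E_\Delta(R')$ for some $R'>1$. By Lemma A.2, the series $\sum_{\omega:i\to j}G_\omega$ converges absolutely and locally uniformly on the connected set $\mathbb C\setminus E_\Delta$. The identity in (b) therefore extends to this set.

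Apply Lemma A.2 with $\sqrt R$ in place of $R$ and with $\Gamma=\partial E_\Delta(R)$. For $n<n_0$, use $S_{n,1}\le(S_{n,0}S_{n,2})^{1/2}$. This bounds $\sum_nS_{n,1}(z)$ on $\Gamma$ by a constant depending only on $\Delta$ and $R$. Taking the supremum over admissible weights bounds $(z-\mathbf W)^{-1}$ in each of the two norms in the theorem. Cauchy's formula $h(\mathbf W)=\frac1{2\pi\mathrm i}\oint_\Gamma h(z)(z-\mathbf W)^{-1}dz$ gives the result. ∎

### A.3 Proof of Theorem 2.1(ii) (Constructing the features)

Let $M=\max_{E_\Delta(R)}|\alpha|$ and take $\phi_2(j)=\mathbf e_j$, so that $s_2=v_2=1$. We need $\mathbb E\phi_1(i)=\mathbf K\mathbf e_i$, $v_1=O(M^2)$ and expected time $O(1)$. The time bound implies $s_1=O(1)$. All constants depend only on $\Delta$ and $R$.

**Unbounded degree.** The Taylor coefficients satisfy $|\alpha_k|\le MR^{-k}$. Run the chain $\mathbf P$ from $i$, surviving each step with probability $1/R$. If it is at $u$ after $k$ steps, deposit $\alpha_kR^k\sqrt{d_i/d_u}\,\mathbf e_u$. This deposit has mean $\alpha_k\mathbf W^k\mathbf e_i$. By reversibility, its second moment averaged over $i$ is

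$$\frac{\alpha_k^2R^k}N\sum_{i,u}(\mathbf P^k)_{iu}\frac{d_i}{d_u}=\frac{\alpha_k^2R^k}N\sum_{i,u}(\mathbf P^k)_{ui}=\alpha_k^2R^k.$$

Minkowski's inequality gives $\sqrt{v_1}\le M\sum_kR^{-k/2}$. The expected number of deposits is $R/(R-1)$.

**Bounded degree: the expansion.** Put $Q=p_b/\big(A_{\Delta,\sqrt R}\,(b+1)R^{b/2}\big)$. Theorem 2.2 and the bound in Eq. 5 give the first half of Eq. 3, together with its row-sum version. The limit in Eq. 5 gives the second half once $b$ is large. For $\xi\in\partial E_\Delta(R)$,

$$(\xi-\mathbf W)^{-1}=\frac{Q(\xi)-Q(\mathbf W)}{\xi-\mathbf W}\sum_{k\ge0}\frac{\mathbf H^k}{Q(\xi)^{k+1}}.$$

Inserting this into Cauchy's formula proves Eq. 4. The coefficients of $f_k$ are $O(M4^{-k})$. They are real because $\alpha(\bar\xi)=\overline{\alpha(\xi)}$. In particular, $\|f_k(\mathbf W)\|=O(M4^{-k})$.

**Unweighted graphs.** In Algorithm 1, regard the load as zero after termination. By induction, the mean of $\mathtt{load}\cdot\mathbf e_u$ after $k$ steps is $\mathbf H^k\mathbf e_i$. The $k$th deposit has norm $O(M2^{-k})$. The output is therefore unbiased and always has norm $O(M)$. Each round takes constant time and terminates with probability at least $1/2$.

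**Weighted graphs.** We combine coarsening (Cohen et al., 2001) with randomised telescoping (Rhee and Glynn, 2015). Let $[\mathbf y]_s$ keep the $s$ entries of $\mathbf y$ of largest modulus, breaking ties by index. It is a best $s$-sparse approximation of $\mathbf y$, so for any $\mathbf x$,

$$\|\mathbf x-[\mathbf y]_s\|_2\le\|\mathbf x-\mathbf y\|_2+\|\mathbf y-[\mathbf x]_s\|_2\le2\|\mathbf x-\mathbf y\|_2+\frac{\|\mathbf x\|_1}{\sqrt s}.\tag{9}$$

For $l\ge0$, define $\mathbf y_{0,l}=\mathbf e_i$ and $\mathbf y_{k,l}=[\mathbf H\mathbf y_{k-1,l}]_{2^l}$. Write $\langle\cdot\rangle$ for the root mean square over the starting node $i$. Eq. 3 gives $\|\mathbf H\|\le1$ and

$$\big\langle\|\mathbf H^k\mathbf e_i\|_1\big\rangle\le N^{-1/2}\big\||\mathbf H|^k\mathbf 1\big\|_2\le1.$$

Induction with Eq. 9 then gives $\langle\|\mathbf y_{k,l}-\mathbf H^k\mathbf e_i\|_2\rangle\le(2^k-1)2^{-l/2}$. Set $\mathbf y_{k,-1}=\mathbf 0$ and $\mathbf z_{k,l}=\mathbf y_{k,l}-\mathbf y_{k,l-1}$. Using also $\|\mathbf y_{k,0}\|_2\le1$, we find

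$$\big\langle\|\mathbf z_{k,l}\|_2\big\rangle\le3\cdot2^{k-l/2}.$$

Choose an integer $\beta$ such that every ball of radius $b$ has at most $2^\beta$ nodes. When $l=\beta k$, nothing is pruned in the first $k$ steps. Hence $\sum_{l=0}^{\beta k}\mathbf z_{k,l}=\mathbf H^k\mathbf e_i$.

Now draw integers $k,l\ge0$ with probability $2^{-k-l-2}$ and output

$$\phi_1(i)=\mathbb I(l\le\beta k)\,2^{k+l+2}f_k(\mathbf W)\,\mathbf z_{k,l}.$$

Its mean second moment satisfies

$$v_1\le O(M^2)\sum_k\sum_{l\le\beta k}2^{k+l}\,16^{-k}\,4^k2^{-l}=O(M^2)\sum_k(\beta k+1)2^{-k}=O(M^2),$$

and Eq. 4 shows that it is unbiased. When $l\le\beta k$, computing it takes $O((k+1)(l+1)2^l)$ operations, including sorting. The expected time is therefore $O\big(\sum_k(k+1)^32^{-k}\big)=O(1)$. ∎

### A.4 Proof of Theorem 2.1(i) (Necessity of the ellipse)

Say that $\mathbf K$ has a *$C$-factorisation* if $\mathbf K_{ij}=\mathbf a_i^\top\mathbf b_j$ for vectors satisfying

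$$\frac1N\sum_i\|\mathbf a_i\|_1\le C,\qquad\frac1N\sum_j\|\mathbf b_j\|_1\le C.$$

Given random features, take $\mathbf a_i=\mathbb E\phi_1(i)$ and $\mathbf b_j=\mathbb E\phi_2(j)$. Independence gives $\mathbf K_{ij}=\mathbf a_i^\top\mathbf b_j$. Cauchy–Schwarz bounds the two averages by $\sqrt{s_1v_1}$ and $\sqrt{s_2v_2}$. After rescaling, $\alpha(\mathbf W)$ has a $C$-factorisation on every graph in the class whenever $C^2>\gamma_\Delta(\alpha)$.

If Eq. 1 holds only for $i\neq j$, add one coordinate for each node $i$. Give it the value $\mathbf K_{ii}-\mathbf a_i^\top\mathbf b_i$ in $\mathbf a_i$, the value $1$ in $\mathbf b_i$, and zero elsewhere. The average of $|\mathbf a_i^\top\mathbf b_i|$ is at most $\sqrt{v_1v_2}$, so $C$ stays bounded when $s_q$ and $v_q$ do. This covers the single-ensemble case of Sec. 2.

**Lemma A.3.** *Suppose that $\mathbf K$ has a $C$-factorisation and $\|\mathbf K\|\le B$. Let $\boldsymbol\Pi$ be symmetric and stochastic, with $\|\boldsymbol\Pi-\mathbf 1\mathbf 1^\top/N\|\le\lambda$. Then*
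$$\frac1N\sum_{i,j}\boldsymbol\Pi_{ij}|\mathbf K_{ij}|^{1/2}\le C\lambda+o(1)$$
*as $N\to\infty$, where the error term depends only on $B$, $C$ and $N$.*

*Proof.* Let $(I,J)$ have law $\boldsymbol\Pi_{ij}/N$, so both marginals are uniform. Let $J'$ be uniform and independent of $I$. Give coordinate $k$ the mass $\mu_k=\frac12\mathbb E(|a_{Ik}|+|b_{Jk}|)$. Order the coordinates by decreasing mass, padding with zeros if necessary.

We have $\sum_k\mu_k\le C$ and $\sum_{k\le\lceil N^{1/4}\rceil}1/k\ge\frac14\log N$. So some integer $0\le n\le N^{1/4}$ satisfies $(n+1)\mu_{n+1}\le\varepsilon:=4C/\log N$. It follows that

$$\sum_{k>n}\mu_k^2\le\frac{C\varepsilon}{n+1}.\tag{10}$$

We split $\mathbf K_{IJ}=\sum_ka_{Ik}b_{Jk}$ into three parts and use subadditivity of $|\cdot|^{1/2}$.

*The first $n$ coordinates.* Let $X_{ij}=\sum_{k\le n}a_{ik}b_{jk}$. We have $\mathbb E|\mathbf K_{IJ'}|\le\|\mathbf K\|_F/N\le B/\sqrt N$ and $\mathbb E|a_{Ik}b_{J'k}|\le\mu_k^2$. Hence

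$$\mathbb E|X_{IJ'}|\le\frac B{\sqrt N}+\frac{C\varepsilon}{n+1}.$$

The rows of $X$ span a space of dimension at most $n$, which we equip with the norm $f\mapsto\mathbb E|f(J')|$. By Auerbach's lemma, this space has a basis $(\chi_k)$ of unit vectors whose coordinate functionals have norm one. Therefore $|X_{ij}|\le\mathbb E|X_{iJ'}|\cdot\sum_k|\chi_k(j)|$. Cauchy–Schwarz gives

$$\mathbb E|X_{IJ}|^{1/2}\le\big(n\,\mathbb E|X_{IJ'}|\big)^{1/2}\le\big(BN^{-1/4}+C\varepsilon\big)^{1/2}=o(1).$$

*Small entries.* Put $\tau=\sqrt\varepsilon$. The terms with $k>n$ and $\min(|a_{Ik}|,|b_{Jk}|)<\tau$ have absolute sum at most $\tau(\|\mathbf a_I\|_1+\|\mathbf b_J\|_1)$. They contribute at most $\sqrt{2C\tau}=o(1)$.

*The remaining terms.* Put $x_k(i)=|a_{ik}|^{1/2}\,\mathbb I(|a_{ik}|\ge\tau)$, so that $x_k(i)\le|a_{ik}|/\sqrt\tau$. Define $y_k$ in the same way from $b_{jk}$. The hypothesis on $\boldsymbol\Pi$ gives

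$$\mathbb E[x_k(I)y_k(J)]\le\mathbb Ex_k\,\mathbb Ey_k+\lambda\big(\mathbb Ex_k^2\,\mathbb Ey_k^2\big)^{1/2}\le\frac{\mu_k^2}\tau+\lambda\mu_k.$$

By Eq. 10, the sum over $k>n$ is at most $C\sqrt\varepsilon+C\lambda$. ∎

**Lemma A.4.** *Let $3\le\Delta<\infty$ and $\rho=2\sqrt{\Delta-1}/\Delta$. Let $h$ be continuous on $[-1,1]$, and suppose that $h(\mathbf W)$ has a $C$-factorisation on every unweighted $\Delta$-regular graph. Then $h$ agrees on $[-\rho,\rho]$ with a function holomorphic inside $E_\Delta$. This function is bounded by $9C^2(1-r)^{-4}$ on $E_\Delta(r)$ for $\sqrt c<r<1$.*

*Proof.* With probability tending to one, all nontrivial eigenvalues of $\mathbf W$ for a random $\Delta$-regular graph have modulus at most $\rho+o(1)$ (Friedman, 2008). The probability that its girth exceeds any fixed number has a positive limit (Bollobás, 1980). So there is a sequence of graphs with this spectral bound and with girth tending to infinity.

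Fix $n\geq0$ and take $\boldsymbol\Pi=p_n(\mathbf W)$. Once the girth exceeds $2n$, this matrix moves to a uniformly random node at distance $n$. The interval $[-\rho,\rho]$ corresponds to $|\zeta|=\sqrt c$, so Eq. 5 allows $\lambda=(n+1)c^{n/2}+o(1)$.

Let $\mathbf T$ be the normalised adjacency operator of the $\Delta$-regular tree, and let $k_n$ be the entry of $h(\mathbf T)$ between vertices at distance $n$. The entries of $h(\mathbf W)$ at distance $n$ converge uniformly to $k_n$. Indeed, for polynomial $h$ they eventually equal $k_n$, and the general case follows by uniform approximation. Lemma A.3 therefore gives

$$|k_n|\le C^2(n+1)^2c^n.$$

Let $\nu$ be the spectral measure of $\mathbf T$ at a vertex $o$. Its support is $[-\rho,\rho]$ (Kesten, 1959). The vector $p_n(\mathbf T)\mathbf e_o$ is the uniform distribution on the sphere of radius $n$, whose size is $N_n\le\frac32c^{-n}$. Thus the $p_n$ form an orthogonal basis of $L^2(\nu)$, with

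$$\int p_n^2\,d\nu=\frac1{N_n},\qquad\int hp_n\,d\nu=k_n.$$

So $h=\sum_nN_nk_np_n$ in $L^2(\nu)$. By Eq. 5, this series converges uniformly on $E_\Delta(r)$, where it is bounded by

$$\tfrac32C^2\sum_n(n+1)^3r^n\le9C^2(1-r)^{-4}.$$

By continuity, its sum equals $h$ throughout $[-\rho,\rho]$. ∎

**The rest of the spectrum.** Lemma A.4 constrains $\alpha$ only on $[-\rho,\rho]$. We now show that $\alpha$ is real-analytic on all of $(-1,1)$.

Take a $3$-regular graph with matrix $\mathbf W$ and replace each edge by a path of $q$ edges. The new graph is unweighted and lies in $\mathcal G_3$. Call its matrix $\mathbf W'$. Let $T_q,U_q$ be the Chebyshev polynomials, with $U_{-1}=0$. We claim that, for continuous $h$, the restriction of $h(\mathbf W')$ to the original nodes is $(\mathcal Sh)(\mathbf W)$, where

$$(\mathcal Sh)(x)=\frac1q\sum_{y:\,T_q(y)=x}h(y)$$

and roots are counted with multiplicity.

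The original nodes have equal degrees, so we may replace $\mathbf W'$ by the transition matrix $\mathbf P'$. Let $z>1$ and solve $(z-\mathbf P')\mathbf u=\mathbf v$, with $\mathbf v$ supported on the original nodes. The value at position $k$ along the path from $i$ to $j$ is

$$\frac{U_{q-1-k}(z)\,\mathbf u_i+U_{k-1}(z)\,\mathbf u_j}{U_{q-1}(z)}.$$

Since $zU_{q-1}-U_{q-2}=T_q$, the equations at the original nodes give $\mathbf u=U_{q-1}(z)(T_q(z)-\mathbf W)^{-1}\mathbf v$ there. As $U_{q-1}=T_q'/q$, this proves the claim for $h(y)=(z-y)^{-1}$. Expanding at $z=\infty$ proves it for polynomials, and uniform approximation proves it in general.

The column sums of $(\mathbf W')^k$ are at most $\sqrt3$, and the original nodes make up at least a fraction $1/(3q)$ of the new graph. Multiplying a $C$-factorisation of $\alpha(\mathbf W')$ by $(\mathbf W')^k$ and restricting to the original nodes therefore gives an $O(qC)$-factorisation of $\mathcal S(y^k\alpha)(\mathbf W)$. By Lemma A.4 with $\Delta=3$, each function $\mathcal S(y^k\alpha)$ is analytic for real $|x|<2\sqrt2/3$.

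Fix $y_0=\cos\vartheta\in(-1,1)$. The multiples of $\min(\vartheta,\pi-\vartheta)$ increase in steps of at most $\pi/2$, so one of them lies in $[\pi/4,3\pi/4]$. Hence we can choose $q$ with $|T_q(y_0)|\le1/\sqrt2<2\sqrt2/3$.

Near $x=T_q(y_0)$, the roots $y_1(x),\dots,y_q(x)$ of $T_q(y)=x$ are real, distinct and analytic. The sums $\sum_jy_j(x)^k\alpha(y_j(x))$ are analytic for $0\le k<q$. Inverting the Vandermonde matrix shows that each $\alpha(y_j(x))$ is analytic. Composing the branch through $y_0$ with $T_q$ shows that $\alpha$ is analytic at $y_0$.

**Completing the proof.** Suppose first that $\Delta<\infty$. By the identity theorem, the holomorphic function that Lemma A.4 gives for $h=\alpha$ agrees with $\alpha$ on all of $(-1,1)$. Letting $C^2\downarrow\gamma_\Delta(\alpha)$ gives the stated inequality.

For $\Delta=\infty$, apply the finite case for every $\Delta'$, using $\gamma_{\Delta'}\le\gamma_\infty$. The resulting extensions agree, and the interiors of the ellipses $E_{\Delta'}$ exhaust the open unit disc. If $r<r'<1$, then $E_\infty(r)\subset E_{\Delta'}(r')$ for all large $\Delta'$. Letting $r'\downarrow r$ gives the inequality in this case too. ∎
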